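\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Persistent Regions of Local Minima in Deep and Wide Neural Networks: A Dichotomy for Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks can have suboptimal local minima however wide they are. Do these minima survive a perturbation of the data, and does the choice among sigmoidal activation functions matter? We show that for bounded, strictly increasing, analytic activation functions there are two cases, according to whether the derivative solves Pearson's differential equation. If it does not, as for the sigmoid and $\tanh$, then at every depth there is an open set of data sets on which arbitrarily wide networks have non-attracting regions of suboptimal local minima. The inputs may be generic points of Euclidean space or of the sphere, and for Gaussian inputs a sample size linear in the dimension suffices. If it does, as for $\operatorname{erf}$ and $\arctan$, and the inputs lie on a sphere, then for all labels every local minimum is global. This holds for one hidden layer with as many neurons as samples, and at every depth under explicit conditions on the widths.
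\end{abstract}

\section{Introduction}

Neural networks are trained by local descent on a non-convex loss function. Such methods can stop at a local minimum that is not global, yet large networks seem to suffer little from this. A natural explanation would be that width removes suboptimal local minima. Yu and Chen \cite{YuChen} stated this for sigmoid networks whose single hidden layer has as many neurons as there are samples, and the work of Nguyen and Hein \cite{NguyenHein} suggested it for deep networks.

Petzka and Sminchisescu \cite{PS} showed that the explanation fails: there are deep and extremely wide sigmoid networks with a non-attracting region of suboptimal local minima. Their construction needs certain matrices to be definite, which they check numerically for a data set with two input dimensions and a network with two hidden layers. Ding, Li and Sun \cite{DLS} obtained suboptimal local minima at every depth, for generic inputs and a large class of activation functions. They point out two restrictions of their theorem. The labels belong to a set of measure zero, and the number $N$ of samples must exceed $d(d+3)/2$, where $d$ is the input dimension. They ask whether the second restriction can be removed, and leave open whether a deep sigmoid network with randomly perturbed labels might have no suboptimal local minima.

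We remove both restrictions for the sigmoid. At every depth we construct suboptimal local minima for an open set of data sets, which does not depend on the widths. The inputs can be generic if $N$ is of order $d^2$, and Gaussian if $N$ is of order $d$. No numerical verification is involved.

We also determine exactly for which sigmoidal activation functions this theorem is true. The exceptions are those for which $\sigma''/\sigma'$ is an affine function divided by a positive polynomial of degree at most two. They include the error function and the arctangent. For these functions and normalized inputs, the original explanation is correct: suitably wide networks of any depth have no suboptimal local minima, whatever the labels. The reason is that each neuron then solves an elliptic equation in its weights. It follows that the bound $d(d+3)/2$ cannot be lowered for the full class of activation functions in \cite{DLS}.

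\section{Related Work}

Gori and Tesi \cite{GoriTesi} exclude suboptimal local minima under linear independence of the inputs. Nguyen and Hein \cite{NguyenHein} do so for networks with an extremely wide layer, under non-degeneracy assumptions on the parameters. Other results for wide networks exclude bad valleys or basins, or provide non-increasing paths to a global minimum \cite{Venturi,LDS,Nguyen,PS}. These properties are compatible with suboptimal local minima. The full statement that every local minimum is global is known for linear networks \cite{Laurent} and for shallow networks with quadratic activation \cite{SJL}, under conditions on the widths.

Non-attracting regions were introduced by Sprinkhuizen-Kuyper and Boers \cite{SB}. Fukumizu and Amari \cite{FA} produce local minima by duplicating a neuron. Petzka and Sminchisescu \cite{PS} extend this to deep networks, starting from a network of width one, and we follow them in this. The shallow case is analyzed further in \cite{DLS26}. From \cite{DLS} we take the idea of fixing the network first and obtaining the labels from linear conditions on the residual. That paper also obtains a set of labels of positive measure for the sigmoid with one input and one hidden layer. For piecewise linear activation functions, suboptimal local minima exist for almost all data \cite{Yun}. They can also occur at arbitrarily large width for a Gaussian population loss \cite{Zimmermann}.

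Panigrahy, Sachdeva and Zhang \cite{PSZ} apply harmonic potentials and Earnshaw's theorem to a population loss, with specially constructed activation functions. This is the closest use of a maximum principle that we know. Our argument also uses the penalization method from the theory of viscosity solutions \cite{CIL}, and the device of moving a local minimum without changing the output of the network \cite{Laurent,NR}. To our knowledge, the role of Pearson's equation has not been observed before.

\section{Main Results}\label{sct:main}

We use the setting of \cite{PS}. A fully connected \textbf{regression network} with $H\ge1$ hidden layers of widths $n_1,\dots,n_H$ maps $x\in\RR^d$ to $f(x)=z^{L}\in\RR$, where $L=H+1$ and
\[
z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)+b^{l+1}.
\]
The activation function belongs to the \textbf{class $\mathcal A$} of bounded, strictly increasing, real-analytic functions on $\RR$. (The further condition in \cite{PS} that $0$ lie in the closure of the image is not needed.) A \textbf{data set} consists of pairwise distinct inputs $X=(x_1,\dots,x_N)$ and labels $y\in\RR^N$. The \textbf{loss} at parameters $\w$ is $\Loss(\w)=\sum_\alpha(f(x_\alpha)-y_\alpha)^2$. A network is \textbf{extremely wide} if some $n_l\ge N$. A neuron \textbf{separates the inputs} if it takes $N$ different values on them. Local minima need not be strict, and they are \textbf{suboptimal} if their loss exceeds $\inf\Loss$.

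\begin{definition}
A function $\sigma\in\mathcal A$ is of \textbf{Pearson type} if
\begin{equation}\label{eq:pearson}
q(t)\sigma''(t)+\ell(t)\sigma'(t)=0\qquad(t\in\RR)
\end{equation}
for polynomials $q,\ell$ with $\deg q\le2$, $\deg\ell\le1$ and $q>0$ on $\RR$.
\end{definition}

This is Pearson's classical equation for the density $\sigma'$. The functions $\operatorname{erf}(t)$, $\arctan(t)$ and $t/\sqrt{1+t^2}$ are of Pearson type. The sigmoid $1/(1+e^{-t})$ and $\tanh(t)$ are not, because for them $\sigma''/\sigma'$ is not rational.

\subsection{Local Minima that Persist}

Following \cite{SB,PS}, let $R$ be a maximal connected set of local minima with a common loss $c$. It is a \textbf{non-attracting region} if each neighborhood of $R$ contains the starting point of a continuous path along which the loss never increases and ends below $c$.

\begin{definition}
Fix $\sigma$ and $H$. Inputs $X$ are \textbf{trapping} if there are labels $y$ and a neighborhood $O$ of $(X,y)$ in $(\RR^d)^N\times\RR^N$ with the following property. For every data set in $O$ and all widths with $\max_l n_l\ge2$, the loss has a non-attracting region of suboptimal local minima. Moreover, the region contains a point at which every hidden neuron separates the inputs.
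\end{definition}

\begin{theorem}\label{thm:exist}
Let $\sigma\in\mathcal A$ not be of Pearson type, and let $H,d\ge1$.
\begin{itemize}
\item[(i)] If $N\ge d(d+5)/2+5H-1$, then almost every $X\in(\RR^d)^N$ is trapping. For $d\ge2$, so is almost every $X\in(S^{d-1})^N$.
\item[(ii)] If $N\ge d+5H+2$, then the trapping inputs form a nonempty open set.
\item[(iii)] There are $C,c>0$, depending only on $\sigma$ and $H$, such that $N\ge Cd$ independent standard Gaussian inputs are trapping with probability at least $1-e^{-cN}$.
\end{itemize}
\end{theorem}

In particular, a small random perturbation of the data does not in general remove the suboptimal local minima of a sigmoid network, however deep and wide it is.

\subsection{Networks without Suboptimal Local Minima}

By an \textbf{ellipsoid} we mean the image of the unit sphere $S^{d-1}$ under an invertible affine map.

\begin{theorem}\label{thm:absent}
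Let $\sigma\in\mathcal A$ be of Pearson type, let the labels be arbitrary, and let $\w$ be a local minimum. Then $\Loss(\w)=0$ in each of the following cases.
\begin{itemize}
\item[(i)] The inputs lie on an ellipsoid, $H=1$ and $n_1\ge N$.
\item[(ii)] The inputs lie on an ellipsoid, $H\ge2$, $n_1\ge(N-1)(n_2+1)$, and $n_l\ge n_{l+1}+N-1$ for $2\le l\le H-1$.
\item[(iii)] The inputs and the depth are arbitrary, and at least $N$ neurons of the last hidden layer separate the inputs at $\w$.
\end{itemize}
\end{theorem}

No rank condition is imposed on $\w$, and the $N$ neurons in (iii) may be identical. By (iii), no inputs are trapping for a function of Pearson type. The hypothesis of Theorem~\ref{thm:exist} is therefore necessary as well as sufficient. Combining Theorem~\ref{thm:exist}(i) with Theorem~\ref{thm:absent}(i) and (ii) gives a second characterization.

\begin{corollary}
Fix $d\ge2$ and $H\ge1$. A function $\sigma\in\mathcal A$ is of Pearson type if and only if, for every $N\ge2$, some extremely wide architecture with $H$ hidden layers has no suboptimal local minimum on any data set of size $N$ with inputs in $S^{d-1}$.
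\end{corollary}

Unnormalized inputs often lie on an ellipsoid when there are not too many of them.

\begin{corollary}\label{cor:size}
Let $\sigma$ be of Pearson type and let the widths be as in Theorem~\ref{thm:absent}(i) or (ii). Then every local minimum is global, for all labels,
\begin{itemize}
\item[(i)] for a nonempty open set of inputs, if $N\le d(d+3)/2$;
\item[(ii)] for independent standard Gaussian inputs with probability tending to one as $d\to\infty$, if $N\le(1-\epsilon)d^2/4$ for a fixed $\epsilon>0$.
\end{itemize}
\end{corollary}

Part (ii) relies on the recent solution of the ellipsoid fitting conjecture \cite{MW,CPTX}, which is used nowhere else. Thus, for Gaussian inputs with $Cd\le N\le(1-\epsilon)d^2/4$, the same architecture has suboptimal local minima for an open set of labels with $\tanh$, and for no labels with $\operatorname{erf}$.

\section{Notation}

A \textbf{chain} is a network with one neuron in every hidden layer. We denote its parameters by $\vartheta=(u,b_1,v_2,b_2,\dots,v_L,b_L)$, its loss by $\Loss_{\rm ch}$, and its pre-activations and output by
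\[
z_1=u\cdot x+b_1,\qquad z_{l+1}=v_{l+1}\sigma(z_l)+b_{l+1},\qquad\varphi=z_L.
\]
We always assume that all $v_l\ne0$. Put $\delta_L=1$ and, for $1\le l\le H$,
\[
\delta_l=\delta_{l+1}v_{l+1}\sigma'(z_l),\qquad\chi_l=\delta_{l+1}v_{l+1}\sigma''(z_l),
\]
so that $\delta_l=\partial\varphi/\partial z_l$. Let $p_1=(x,1)$ and $p_l=(z_l,1)$ for $l\ge2$. For $r\in\RR^N$ define
\[
B_l(r)=\sum_\alpha r_\alpha\,\chi_l(x_\alpha)\,p_l(x_\alpha)p_l(x_\alpha)^T\qquad(1\le l\le H).
\]
When $r$ is the residual, these are the matrices $B$ of \cite{FA,PS}, including the bias, up to congruence. We write $J$ for the matrix with rows $\nabla_\vartheta\varphi(x_\alpha)$.

A function of $x$ is identified with its vector of values on the inputs when convenient, and products of such vectors are taken entrywise. The all-ones vector is $\one$, and $\Pi$ is the orthogonal projection of $\RR^N$ onto $\one^\perp$. The real polynomials of degree at most $k$ in one variable form the space $\cP_k$.

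\section{Construction of Local Minima}

\subsection{From a Chain to a Wide Network}

We first widen all layers of a chain at once. The construction is that of \cite{PS}. Since the resulting Hessian is singular, we prove minimality by a direct estimate. It extends to several layers the weighted averages used in \cite{FA}.

\begin{proposition}\label{prop:widen}
Let $\vartheta$ be a local minimum of $\Loss_{\rm ch}$ whose residual $r=\varphi-y$ satisfies $B_l(r)\succ0$ for all $l$. For arbitrary widths define $\w^*$ by
\[
W^1_{j,\cdot}=u^T,\qquad W^{l+1}_{j,i}=v_{l+1}/n_l,\qquad b^l_j=b_l.
\]
Then $\w^*$ is a local minimum of $\Loss$. If some $n_l\ge2$, it is suboptimal and lies in a non-attracting region.
\end{proposition}

\begin{proof}
At $\w^*$ every neuron of layer $l$ has pre-activation $z_l$, so $\Loss(\w^*)=\Loss_{\rm ch}(\vartheta)$. Let $\w$ be at a small distance $\eta$ from $\w^*$, with pre-activation vectors $z^l_j\in\RR^N$. Starting from $\pi^L_1=1$, define backwards
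\[
\bar v_{l+1}=\sum_{j,i}\pi^{l+1}_jW^{l+1}_{j,i},\qquad
\pi^l_i=\frac1{\bar v_{l+1}}\sum_j\pi^{l+1}_jW^{l+1}_{j,i}.
\]
Then $\sum_i\pi^l_i=1$ and $\pi^l_i=1/n_l+O(\eta)$. Together with $\bar b_l=\sum_j\pi^l_jb^l_j$ and $\bar u^T=\sum_j\pi^1_jW^1_{j,\cdot}$, this defines a chain $\bar\vartheta=\vartheta+O(\eta)$. Set
\[
\bar z_l=\sum_j\pi^l_jz^l_j,\qquad e^l_j=z^l_j-\bar z_l,\qquad
s_l=\sum_j\pi^l_j(e^l_j)^2,\qquad E=\max_{l,j}|e^l_j|=O(\eta).
\]
By construction $\bar z_{l+1}=\bar v_{l+1}\sum_i\pi^l_i\sigma(z^l_i)+\bar b_{l+1}$. As $\sum_i\pi^l_ie^l_i=0$, Taylor's formula gives
\[
\bar z_{l+1}=\bar v_{l+1}\sigma(\bar z_l)+\bar b_{l+1}+\tfrac12v_{l+1}\sigma''(z_l)s_l+O(\eta E^2).
\]
The vector $\bar z_1$ is exactly the first pre-activation of the chain $\bar\vartheta$. Propagating the corrections to the output yields $f=\varphi_{\bar\vartheta}+\frac12\sum_l\chi_ls_l+O(\eta E^2)$. Hence, with $Q_l(e)=\sum_\alpha r_\alpha\chi_l(x_\alpha)e_\alpha^2$,
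\begin{equation}\label{eq:expand}
\Loss(\w)=\Loss_{\rm ch}(\bar\vartheta)+\sum_{l=1}^H\sum_j\pi^l_jQ_l(e^l_j)+O(\eta E^2).
\end{equation}

By hypothesis, $Q_l$ is positive definite on the space $U_l$ of all vectors $[a\cdot p_l(x_\alpha)]_\alpha$. We claim that $e^l_j$ is within $O(\eta E)$ of $U_l$. For $l=1$ it belongs to $U_1$. For $l\ge2$ let $V_j=\sum_iW^l_{j,i}$. Then
\[
z^l_j=V_j\sigma(\bar z_{l-1})+b^l_j\one
+\sigma'(\bar z_{l-1})\sum_i\bigl(W^l_{j,i}-V_j\pi^{l-1}_i\bigr)e^{l-1}_i+O(E^2).
\]
The coefficients in the last sum are $O(\eta)$. Subtracting the $\pi^l$-average gives
\[
e^l_j=(V_j-\bar v_l)\sigma(\bar z_{l-1})+(b^l_j-\bar b_l)\one+O(\eta E).
\]
Since $B_l(r)\succ0$, the vectors $\sigma(z_{l-1})$ and $\one$ form a basis of $U_l$. The two coefficients are therefore $O(E)$, and replacing $\bar z_{l-1}$ by $z_{l-1}$ costs $O(\eta E)$. This proves the claim.

It follows that $Q_l(e^l_j)\ge c|e^l_j|^2-O(\eta E^2)$ for some $c>0$. For small $\eta$, Equation~\eqref{eq:expand} now gives $\Loss(\w)\ge\Loss_{\rm ch}(\bar\vartheta)\ge\Loss(\w^*)$.

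Suppose that $n_l\ge2$. Starting at $\w^*$, continuously transfer all outgoing weights of the first neuron of layer $l$ to the second. Then move the bias of the first neuron by a small $\tau\ne0$. The loss stays constant. Finally, transfer weight $\lambda v_{l+1}$ back on each outgoing edge. The derivative of the loss at $\lambda=0$ is
\[
2\bigl\langle r,\ \delta_{l+1}v_{l+1}\bigl(\sigma(z_l+\tau)-\sigma(z_l)\bigr)\bigr\rangle=\tau^2Q_l(\one)+O(|\tau|^3)>0,
\]
where the linear term vanishes because $\partial\Loss_{\rm ch}/\partial b_l=0$. Moving $\lambda$ to a small negative value strictly decreases the loss. We have thus found a non-increasing path from $\w^*$ to a point of lower loss.
\end{proof}

The labels can now be eliminated from the problem. We call $X$ \textbf{admissible} for a chain if $J$ has full column rank and some $r\in\RR^N$ satisfies
\[
J^Tr=0,\qquad B_l(r)\succ0\quad(1\le l\le H).
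\]
For a fixed chain this is an open condition on $X$, because the projection onto $\ker J^T$ is continuous where $J$ has full column rank.

\begin{lemma}\label{lem:admissible}
If $X$ is admissible for a chain whose first neuron separates the inputs, then $X$ is trapping.
\end{lemma}

\begin{proof}
Take $y=\varphi-\epsilon r$. The gradient of $\Loss_{\rm ch}$ is $2\epsilon J^Tr=0$, and its Hessian $2J^TJ+O(\epsilon)$ is positive definite for small $\epsilon>0$. By the implicit function theorem, this local minimum persists and varies continuously for data near $(X,y)$. Definiteness of the $B_l$, the conditions $v_l\ne0$, and separation by the first neuron persist too. The later neurons are strictly monotone functions of the first. Proposition~\ref{prop:widen} now applies for all widths.
\end{proof}

\subsection{The Role of the Activation Function}

Admissibility requires us to prescribe the matrices $B_l(r)$ while keeping $J^Tr=0$. For one input and one hidden layer this is a question about seven functions.

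\begin{lemma}\label{lem:seven}
If $\sigma\in\mathcal A$ is not of Pearson type, then $1,\sigma,\sigma',t\sigma',\sigma'',t\sigma'',t^2\sigma''$ are linearly independent.
\end{lemma}

\begin{proof}
Consider a nontrivial relation $q\sigma''+\ell\sigma'=c_0+c_1\sigma$ with $q\in\cP_2$ and $\ell\in\cP_1$. The function $\sigma_T(s)=\sigma(Ts)$ satisfies
\[
T^{-2}q(Ts)\sigma_T''+T^{-1}\ell(Ts)\sigma_T'=c_0+c_1\sigma_T.
\]
As $T\to\pm\infty$, the two polynomial coefficients converge, and $\sigma_T$ converges uniformly on $(1,2)$ to the constant $\sigma(\pm\infty)$. The left side therefore tends to zero as a distribution on $(1,2)$. Thus $c_0+c_1\sigma(\pm\infty)=0$ for both signs, and $c_0=c_1=0$. It follows that $q\ne0$.

Suppose that $q$ has a real root. Then all its roots are real, and $\sigma''/\sigma'=-\ell/q$ is bounded at infinity. As this is the logarithmic derivative of an analytic function, its poles are simple with positive integer residues. So $\sigma'$ is a nonzero polynomial times an exponential. This is impossible because $\sigma'$ is integrable on $\RR$. Hence $q$ has constant sign and $\sigma$ is of Pearson type.
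\end{proof}

Depth creates no further obstruction. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:independent}
Let $\sigma\in\mathcal A$ not be of Pearson type. For every $H$ there is a chain with scalar input $z_1=t$ for which the $5H+2$ functions
\begin{equation}\label{eq:functions}
\delta_l,\ \delta_lz_l\quad(1\le l\le L),\qquad\qquad\chi_l,\ \chi_lz_l,\ \chi_lz_l^2\quad(1\le l\le H)
\end{equation}
of $t$ are linearly independent.
\end{lemma}

\subsection{Admissible Inputs in Every Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Write $x=(t,x')\in\RR\times\RR^{d-1}$ and use the chain of Lemma~\ref{lem:independent} with $z_1=t$. The functions \eqref{eq:functions} are analytic, hence independent on every interval. Let $\mathbf j(t)$ be the vector of the $2L$ functions $\delta_l,\delta_lz_l$. Up to an invertible linear map, $\nabla_\vartheta\varphi(x)$ equals
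\[
\mathbf J(x)=\bigl(\mathbf j(t),\ \delta_1(t)x'\bigr)\in\RR^{d+2H+1}.
\]
In (i) and (iii) the first coordinates of the inputs are almost surely distinct. In (ii) they can be made distinct because admissibility is open. By Lemma~\ref{lem:admissible}, it suffices to prove admissibility in each case.

\emph{(i)} Let $\mathcal X$ be $\RR^d$, or $S^{d-1}$ with $d\ge2$. As functions on $\mathcal X$, let the entries of $\mathbf J$ span $\mathcal S_0$, and let the entries of $\chi_lp_lp_l^T$ span $\mathcal S_l$. We claim that the entries of $\mathbf J$ are independent and that the sum $\mathcal S=\mathcal S_0+\dots+\mathcal S_H$ is direct. A relation has the form
\[
G(t)+\delta_1(t)\,a\cdot x'+\chi_1(t)\bigl(q(t)+m(t)\cdot x'+x'^TSx'\bigr)=0.
\]
Here $G$ is a combination of the functions \eqref{eq:functions} other than $\chi_1,\chi_1t,\chi_1t^2$. Further, $q\in\cP_2$, the entries of $m$ lie in $\cP_1$, and $S$ is symmetric. On the sphere we may assume $\tr S=0$, since $|x'|^2=1-t^2$.

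Fix $t\in(-1,1)$. The parts of degree $0$, $1$ and $2$ in $x'$ vanish separately. On the sphere this follows by taking the odd part and the mean in $x'$. Hence $G+\chi_1q=0$, $\delta_1a+\chi_1m=0$ and $\chi_1S=0$. By Lemma~\ref{lem:independent} all coefficients vanish, which proves the claim.

We have
\[
\dim\mathcal S\le(d+2H+1)+\binom{d+2}2+3(H-1)=\frac{d(d+5)}2+5H-1\le N.
\]
The determinant obtained by evaluating a basis of $\mathcal S$ at $\dim\mathcal S$ points is a nonzero analytic function on a connected manifold. So for almost every $X\in\mathcal X^N$, evaluation on $X$ is injective on $\mathcal S$. Then $J$ has full column rank, and every linear functional on $\mathcal S$ has the form $g\mapsto\sum_\alpha r_\alpha g(x_\alpha)$. Choose the functional that vanishes on $\mathcal S_0$, maps $\chi_1Q\in\mathcal S_1$ to the mean of $Q$ over the unit sphere, and maps $\chi_lp_lp_l^T$ to the identity matrix for $l\ge2$. Then $J^Tr=0$ and all $B_l(r)$ are positive definite.

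\emph{(ii)} Choose $t_1,\dots,t_{5H+2}$ at which the evaluation matrix of \eqref{eq:functions} is invertible, with $\delta_1(t_1)\chi_1(t_1)\ne0$. Give the inputs $(t_i,0)$ weights $r_i$ such that
\[
\sum_ir_i\,\mathbf j(t_i)=0,\qquad\sum_ir_i\,(\chi_l,\chi_lz_l,\chi_lz_l^2)(t_i)=(1,0,1)\quad(1\le l\le H).
\]
If $d\ge2$, add $d$ inputs $(t_1,x'_k)$, where the $x'_k$ are nonzero, span $\RR^{d-1}$ and sum to zero. Give each the weight $\chi_1(t_1)$, and subtract $d\chi_1(t_1)$ from $r_1$. Weighted sums of functions of $t$ are unchanged, and those of functions linear in $x'$ vanish. Hence $J^Tr=0$, $B_l(r)=I$ for $l\ge2$, and
\[
B_1(r)=\operatorname{diag}\Bigl(1,\ \chi_1(t_1)^2\sum_kx'_kx_k'^T,\ 1\Bigr)\succ0.
\]
If $a_0\cdot\mathbf j+\delta_1\,a\cdot x'$ vanishes on the inputs, the points $(t_i,0)$ force $a_0=0$, and the added points force $a=0$. So $J$ has full column rank. Any further inputs receive weight zero. The set of trapping inputs is open by definition.

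\emph{(iii)} All constants in this part are independent of $d$ and $N$. Let $x$ be standard Gaussian, let $\iota$ be the indicator of $|t|\le1$, and put $\xi=\iota\,\mathbf J(x)$. The linear forms $a\cdot\xi$ with $|a|=1$ are uniformly sub-Gaussian. The matrix
\[
\EE\,\xi\xi^T=\operatorname{diag}\bigl(\EE[\iota\,\mathbf j\mathbf j^T],\ \EE[\iota\,\delta_1^2]\,I\bigr)
\]
is bounded below by a positive multiple of $I$. By H\"older's inequality, $\EE|a\cdot\xi|\ge2\gamma|a|$ for some $\gamma>0$.

The Gram matrix of \eqref{eq:functions} on $[-1,1]$ is invertible. Hence there is a bounded function $g(t)$, supported on $[-1,1]$, with $\EE[g\,\mathbf j]=0$ and $\EE[g\,(\chi_l,\chi_lz_l,\chi_lz_l^2)]=(1,0,1)$ for all $l$. Since $x'$ is independent of $t$, we get $\EE[g\xi]=0$ and $\EE[g\chi_lp_lp_l^T]=I$.

Fix $\epsilon>0$. For suitable $C,c>0$ and $N\ge Cd$, the following hold with probability at least $1-e^{-cN}$:
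\begin{gather*}
\Bigl|\frac1N\sum_\alpha g_\alpha\xi_\alpha\Bigr|\le\epsilon,\qquad
\frac1N\sum_\alpha|a\cdot\xi_\alpha|\ge\gamma|a|\quad\text{for all }a,\\
\Bigl\|\frac1NB_l(g)-I\Bigr\|\le\frac12\quad\text{for all }l,\qquad
\Bigl\|\frac1N\sum_\alpha p_1(x_\alpha)p_1(x_\alpha)^T\Bigr\|\le2.
\end{gather*}
Indeed, in a fixed unit direction each quantity is an average of independent, uniformly sub-exponential variables. By Bernstein's inequality, it deviates from its mean by a prescribed constant with probability at most $2e^{-c'N}$. A union bound over a sufficiently fine net of the unit sphere, of size $e^{O(d)}$, extends the estimates to all directions, since each quantity is a linear form, a seminorm or a quadratic form. See \cite[Sections 2.8 and 4.4]{Vershynin}.

By the second estimate, $J$ has full column rank. By the same estimate, the compact convex set $\{\frac1N\sum_\alpha s_\alpha\xi_\alpha:|s_\alpha|\le\epsilon/\gamma\}$ has support function at least $\epsilon|a|$, so it contains the ball of radius $\epsilon$. We can therefore choose $|s_\alpha|\le\epsilon/\gamma$ such that $r_\alpha=g_\alpha+\iota_\alpha s_\alpha$ satisfies $J^Tr=0$. The functions $\chi_l$ and $z_l$ are bounded on $[-1,1]$. With the fourth estimate this gives $\|B_l(r)-B_l(g)\|\le C'\epsilon N$, where $C'$ does not depend on $\epsilon$. For $\epsilon<1/(2C')$, all $B_l(r)$ are positive definite.
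\end{proof}

\subsection{A Discussion of Limitations}

As in \cite{PS}, the neurons within each layer of our local minima are identical. The open set of labels may be small, and we make no claim about how often training reaches these minima. Our sample sizes grow linearly with the depth, whereas the bound of \cite{DLS} for a null set of labels does not. For $d=H=1$ and the sigmoid, \cite{DLS} needs five samples where we need seven. We do not know whether a sample size linear in $d$ makes almost every $X$ trapping.

\section{Proving the Absence of Suboptimal Local Minima}

A point close to a local minimum and with the same outputs is again a local minimum, so its gradient vanishes. We obtain Theorem~\ref{thm:absent} by showing that there are enough such points.

Let $x_1,\dots,x_N$ be distinct points of a Euclidean space and put $\tilde x_\alpha=(x_\alpha,1)$. A neuron with weights and bias $\theta$ has the \textbf{activation vector} $\phi(\theta)=[\sigma(\theta\cdot\tilde x_\alpha)]_\alpha$. The \textbf{first step} is to move an activation vector out of a given hyperplane while keeping a linear combination fixed.

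\begin{lemma}\label{lem:move}
Let $\sigma$ be of Pearson type. Let $\Lambda_1,\dots,\Lambda_m:\RR^N\to\RR^M$ be linear maps with $m>M$, and put $G(\theta)=\sum_j\Lambda_j\phi(\theta_j)$ for $\theta=(\theta_1,\dots,\theta_m)$. Fix $\theta^0$ and $r\in\RR^N\setminus\{0\}$. Assume that
\begin{itemize}
\item[(a)] all $x_\alpha$ are unit vectors, or
\item[(b)] every $\theta^0_j$ separates the $x_\alpha$.
\end{itemize}
Then every neighborhood of $\theta^0$ contains a point $\theta$ with $G(\theta)=G(\theta^0)$ and $\langle r,\phi(\theta_j)\rangle\ne0$ for some $j$.
\end{lemma}

\begin{proof}
\emph{A differential equation for one neuron.} In \eqref{eq:pearson} write $q(t)=\kappa+(\mu t+\nu)^2$ with $\kappa>0$, and $\ell(t)=\ell_1t+\ell_0$. Let $e$ be the unit vector of the bias coordinate. Put $K=I/2$ in case (a) and $K=ee^T$ in case (b), so that $\tilde x_\alpha^TK\tilde x_\alpha=1$. On functions of the parameter $\zeta$ of one neuron define
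\[
\mathcal D=\tr\bigl(A(\zeta)\nabla^2\bigr)+(\ell_1\zeta+\ell_0e)\cdot\nabla,\qquad
A(\zeta)=\kappa K+(\mu\zeta+\nu e)(\mu\zeta+\nu e)^T.
\]
Since $\tilde x_\alpha^TA(\zeta)\tilde x_\alpha=q(\zeta\cdot\tilde x_\alpha)$, Equation~\eqref{eq:pearson} says that $\mathcal D\phi=0$.

Let $\psi=\langle r,\phi\rangle$. If the numbers $t_\alpha=\zeta\cdot\tilde x_\alpha$ are distinct, then $\psi$ does not vanish identically on the line $\zeta+\RR e$. Otherwise $\sum_\alpha r_\alpha\sigma'(t_\alpha+s)=0$ for all $s$. The Fourier transform of the integrable function $\sigma'$ is nonzero near the origin. So $\sum_\alpha r_\alpha\exp(i\omega t_\alpha)$ would vanish near $\omega=0$, forcing $r=0$.

We can thus choose unit vectors $e_j$ such that $\psi$ does not vanish identically on $\theta^0_j+\RR e_j$ and $A\succeq\frac\kappa2e_je_j^T$ everywhere. In case (b) take $e_j=e$. In case (a) take the direction towards any point where $\psi\ne0$.

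\emph{Reduction to smooth hypersurfaces.} Suppose that the conclusion fails on an open neighborhood $U$, and let $Z=\{\theta\in U:G(\theta)=G(\theta^0)\}$. Let $k_j(\theta)$ be the least $k$ with $\partial_{e_j}^k\psi(\theta_j)\ne0$. These orders are upper semicontinuous, finite at $\theta^0$ by analyticity, and at least one on $Z$. Choose $\theta^*\in Z$ minimizing $\sum_jk_j$. On a small closed ball $\Omega\subset U$ around $\theta^*$ we have $k_j\le k_j(\theta^*)$ for all $j$, with equality on $Z\cap\Omega$ by minimality. Hence the functions $g_j=\partial_{e_j}^{k_j(\theta^*)-1}\psi$ satisfy
\[
g_j(\theta_j)=0\quad\text{for }\theta\in Z\cap\Omega,\qquad\partial_{e_j}g_j(\theta^*_j)\ne0.
\]
Put $\tau_j(\zeta)=Cg_j(\zeta)^2-|\zeta-\theta^*_j|^2$. For large $C$ and all $j$,
\[
\mathcal D\tau_j(\theta^*_j)=2C\,\nabla g_j^TA\nabla g_j-2\tr A>0.
\]
On the other hand, $\sum_j\tau_j(\theta_j)=-|\theta-\theta^*|^2$ on $Z\cap\Omega$.

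\emph{The maximum principle.} Let $\theta^{(n)}$ maximize
\[
\sum_j\tau_j(\theta_j)-n\,|G(\theta)-G(\theta^*)|^2
\]
over $\Omega$. The maximum is nonnegative. So every limit point of $\theta^{(n)}$ lies in $Z\cap\Omega$ and satisfies $\sum_j\tau_j\ge0$. Thus $\theta^{(n)}\to\theta^*$. Fix $n$ so large that $\theta=\theta^{(n)}$ is interior to $\Omega$ and $\mathcal D\tau_j(\theta_j)>0$ for all $j$.

Let $\lambda=2n(G(\theta)-G(\theta^*))$ and $h_j=\tau_j-\langle\lambda,\Lambda_j\phi\rangle$. The conditions for an interior maximum are $\nabla h_j(\theta_j)=0$ and
\begin{equation}\label{eq:second}
\sum_j\xi_j^T\nabla^2h_j(\theta_j)\xi_j\le2n\Bigl|\sum_j\Lambda_jD\phi(\theta_j)\xi_j\Bigr|^2\qquad\text{for all }\xi_1,\dots,\xi_m.
\end{equation}
At $\theta_j$ we have $\tr(A\nabla^2h_j)=\mathcal Dh_j=\mathcal D\tau_j>0$. As $A\succeq0$, there is $\xi_j$ with $\xi_j^T\nabla^2h_j(\theta_j)\xi_j>0$. The $m>M$ vectors $\Lambda_jD\phi(\theta_j)\xi_j\in\RR^M$ satisfy a nontrivial linear relation with coefficients $a_j$. Inserting $a_j\xi_j$ into \eqref{eq:second} makes the left side positive and the right side zero, a contradiction.
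\end{proof}

The \textbf{second step} applies the lemma to the last hidden layer. An invertible affine change of the inputs only reparameterizes the first layer, so we may assume that an ellipsoid is the unit sphere.

\begin{proof}[Proof of Theorem~\ref{thm:absent}(i) and (iii)]
Suppose that $r=f-y\ne0$. Select $m=N$ neurons of the last hidden layer, choosing separating ones in case (iii). Apply Lemma~\ref{lem:move} to the inputs of this layer, with $\Lambda_j=W^L_{1,j}\Pi$ and $M=N-1$. We obtain an arbitrarily small change of these neurons that alters the output vector by a multiple of $\one$. A small change of the output bias restores the outputs. The new point is again a local minimum with residual $r$. But there $\partial\Loss/\partial W^L_{1,j}=2\langle r,\phi(\theta_j)\rangle\ne0$ for some $j$, a contradiction.
\end{proof}

The \textbf{third step} applies the lemma to the first layer and then proceeds towards the output. Let $\mathbf a^l\in\RR^{n_l\times N}$ be the matrix of activation vectors of layer $l$. We call the layer \textbf{complete} if its activation vectors and $\one$ span $\RR^N$.

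\begin{proof}[Proof of Theorem~\ref{thm:absent}(ii)]
Let $U$ be an open neighborhood of $\w$ on which $\w$ minimizes the loss. Let $Z$ be the set of points of $U$ with the same output vector as $\w$. All points of $Z$ are local minima.

Choose a point of $Z$ at which the span $V$ of $\one$ and the activation vectors of the first layer has maximal dimension. Suppose that some $r'\ne0$ is orthogonal to $V$. Keep fixed at most $N-2$ neurons that span $V$ together with $\one$. More than $M=(N-1)n_2$ neurons remain. Apply Lemma~\ref{lem:move} to them, with $r'$ and $\Lambda_ja=W^2_{\cdot,j}(\Pi a)^T$. After a small correction of $b^2$, the pre-activations of the second layer are unchanged. We reach a point of $Z$ with a strictly larger span, a contradiction. Hence the first layer is complete at some point of $Z$.

If layer $l-1$ is complete, then every matrix close to $\mathbf a^l$ is attained by a small change of $(W^l,b^l)$. This is because $\sigma$ is a homeomorphism onto an open interval. Let $2\le l\le H-1$. The kernel of $W^{l+1}$ has dimension at least $N-1$, so there is a matrix $F$ with row space $\one^\perp$ and $W^{l+1}F=0$. Replacing $\mathbf a^l$ by $\mathbf a^l+\epsilon F$ keeps us in $Z$ for small $\epsilon$. Some minor of order $N-1$ of $(\mathbf a^l+\epsilon F)\Pi$ is a polynomial in $\epsilon$ with nonzero leading coefficient. Layer $l$ is therefore complete for small $\epsilon\ne0$. By induction, layer $H-1$ is complete at some point of $Z$.

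At that point $\mathbf a^H$ can be varied freely. If $W^L\ne0$, all nearby output vectors are attained by nearby parameters, so the residual $r$ is zero. If $W^L=0$, varying $\mathbf a^H$ keeps us in $Z$. The gradient $2\mathbf a^Hr$ with respect to $W^L$ then vanishes for an open set of matrices $\mathbf a^H$, and again $r=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
It suffices to show that the inputs lie on an ellipsoid.

(i) The polynomials of degree at most two, restricted to $S^{d-1}$, form a space of dimension $d(d+3)/2$. Choose $N$ points of the sphere at which evaluation of these polynomials is onto $\RR^N$. For all nearby points, a small correction of the coefficients of $|x|^2-1$ gives a polynomial vanishing on them. Its zero set is an ellipsoid.

(ii) By \cite{MW,CPTX}, for fixed $\epsilon>0$ and $N\le(1-\epsilon)d^2/4$, with probability tending to one there is $S\succeq0$ with $x_\alpha^TSx_\alpha=1$ for all $\alpha$. Put $\omega_\alpha=x_\alpha/|x_\alpha|$. Then $[|x_\alpha|^{-2}]_\alpha$ lies in the convex cone $\{[\omega_\alpha^TS\omega_\alpha]_\alpha:S\succeq0\}$. Given the $\omega_\alpha$, this vector has a density, so it almost surely avoids the boundary of the cone. Interior points of the cone are images of positive definite matrices, and these define ellipsoids.
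\end{proof}

\begin{remark}
The networks in \cite{DLS} have no output bias. For them the proof of Theorem~\ref{thm:absent}(i) works with $n_1\ge N+1$, taking $\Lambda_j=W^L_{1,j}I$. So the condition $N>d(d+3)/2$ in \cite[Theorem 1]{DLS} is optimal in that model.
\end{remark}

\begin{remark}
If $H=1$ and the inputs are affinely independent, then $\mathbf a^1$ can be varied freely. The last paragraph of the proof of Theorem~\ref{thm:absent}(ii) then excludes suboptimal local minima for every $\sigma\in\mathcal A$; compare \cite{GoriTesi}. Trapping inputs thus require $N\ge d+2$. For $H=1$, Theorem~\ref{thm:exist}(ii) is optimal up to five samples.
\end{remark}

\section{Conclusion}

The non-attracting regions found by Petzka and Sminchisescu occur at every depth and in every input dimension, on open sets of data, and already for sample sizes linear in the dimension. This is true for every activation function in $\mathcal A$ that is not of Pearson type. For functions of Pearson type and inputs on an ellipsoid, suitable widths make every local minimum global. Two questions about the Pearson case remain open. One is how far the widths in Theorem~\ref{thm:absent}(ii) can be reduced. The other is whether, for generic inputs that lie on no ellipsoid, the suboptimal local minima of wide networks are confined to a null set of labels.

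\appendix[Proof of Lemma~\ref{lem:independent}]

For a nonconstant analytic function $u$ write $u^*Y=(Y\circ u)/u'$. Then $(u\circ v)^*=v^*u^*$, and $T^*\cP_1=\cP_1$ for every invertible affine map $T$. All functions below are quotients of analytic functions, so linear independence can be tested on any interval of their domain. By Lemma~\ref{lem:seven}, the space
\[
\cF=\frac{\sigma''}{\sigma'}\,\cP_2+\cP_1+\sigma^*\cP_1
\]
has dimension seven. We have $\delta_l=\varphi'/z_l'$ and $\chi_l=\delta_l\,(\sigma''/\sigma')(z_l)$. Hence the functions \eqref{eq:functions}, divided by $\varphi'$, span
\[
\cG=z_1^*\cF+\dots+z_H^*\cF.
\]
We construct a chain with $\dim\cG=5H+2$ by induction on $H$. For $H=1$ we have $\cG=\cF$.

A chain can be lengthened at either end. To append a layer, put $h=\sigma(z_H)$. On an interval where $h'\ne0$ we can write $\cG=h^*\cE$, where $\cE$ is a space of analytic functions containing $\cP_1$. A new hidden layer with pre-activation $T(h)$ replaces $\cG$ by $h^*(\cE+T^*\cF)$. To prepend a layer, we feed $u=T(\sigma(t))$ into the old chain. This replaces $\cG$ by $\cF+u^*\cG$.

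If a finite-dimensional space of functions analytic near $s_0$ contains $\cP_1$, then Gaussian elimination gives a basis modulo $\cP_1$ of the form
\begin{equation}\label{eq:basis}
Y_i(s_0+s)=s^{k_i}+O(s^{k_i+1}),\qquad2\le k_1<k_2<\cdots.
\end{equation}

\emph{Case 1: $\cF$ contains no polynomial of degree at least two.} Take a basis \eqref{eq:basis} for $\cE$, and append a layer with $T(h)=(h-s_0)/\epsilon$. As $\epsilon\to0$,
\[
\epsilon^{1-k_i}\,(T^{-1})^*Y_i(s)=\epsilon^{-k_i}Y_i(s_0+\epsilon s)\longrightarrow s^{k_i}
\]
uniformly on bounded intervals. The $5H$ limits are independent modulo $\cF$. Linear independence is an open condition, so $\dim(\cE+T^*\cF)=5H+7$ for small $\epsilon\ne0$.

\emph{Case 2: $\cF$ contains no $\sigma^*P$ with $P$ a polynomial of degree at least two.} Take a basis \eqref{eq:basis} for $\cG$ at a point $s_0$ where its elements are analytic, and prepend a layer with $u=s_0+\epsilon\sigma$. Then $\epsilon^{1-k_i}u^*Y_i\to\sigma^{k_i}/\sigma'$ uniformly on compact intervals where $\sigma'\ne0$. The limits are again independent modulo $\cF$, so $\dim(\cF+u^*\cG)=5H+7$ for small $\epsilon\ne0$.

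\emph{Case 3: neither condition holds.} Then there are polynomial identities
\begin{align}
q_1\sigma''+p\,\sigma'&=c_0+c_1\sigma,\label{eq:first}\\
q_2\sigma''+\ell\,\sigma'&=P(\sigma),\label{eq:other}
\end{align}
with $q_1,q_2\in\cP_2$, $\ell\in\cP_1$, $\deg p\ge2$ and $n=\deg P\ge2$.

We first show that $\sigma$ is algebraic. Otherwise, polynomials in $\sigma$ over the field $\RR(t)$ have a well-defined degree. If $q_1=0$, then by \eqref{eq:first} both $\sigma'$ and $\sigma''$ have degree at most one, contradicting \eqref{eq:other}. If $q_1\ne0$, then
\[
(q_1\ell-q_2p)\,\sigma'=q_1P(\sigma)-q_2(c_0+c_1\sigma)
\]
shows that $\sigma'$ has degree $n$. So $\sigma''$ has degree $2n-1>n$, contradicting \eqref{eq:first}. Thus $\sigma$ is algebraic. It is not rational, because it has different finite limits at $\pm\infty$.

At $+\infty$ there is a Puiseux expansion $\sigma=c+at^{-\mu}+\cdots$ with $a\ne0$ and $\mu>0$. Equation~\eqref{eq:first} gives $p\sigma'=c_0+c_1c+O(t^{-\mu})$, while $p\sigma'$ has exact order $t^{\deg p-1-\mu}$. Hence $\deg p=\mu+1$. This applies to every polynomial of degree at least two in $\cF$. The polynomials in $\cF$ therefore form the space $\cP_1+\RR p$.

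Next consider the homogeneous equation $q_1Y''+pY'=c_1Y$. Every nonzero algebraic solution has leading exponent zero at $+\infty$, since otherwise $pY'$ dominates the other terms. So the algebraic solutions near $+\infty$ form a complex vector space of dimension at most one. All branches of $\sigma$ satisfy \eqref{eq:first}. If $c_1=0$, they would differ by constants. Then $\sigma$ would differ by a constant from the mean of its branches, which is rational. Hence $c_1\ne0$.

Adding a constant to $\sigma$ does not change $\cF$, and in a chain it is absorbed by the biases. We may thus assume $c_0=0$. All branches of $\sigma$ are then proportional, so $R=\sigma/\sigma'$ is rational. So is $\sigma''/\sigma'=(1-R')/R$. Consequently $\cF+\RR[t]\subset\RR(t)+\RR\cdot R/\sigma$.

The function $\sigma^2/\sigma'=R\sigma$ does not lie in this space. If it did, $\sigma-\beta/\sigma$ would be rational for some constant $\beta$. Its derivative $(\sigma+\beta/\sigma)/R$ would be rational too, and hence so would $\sigma$. Therefore
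\[
\cF^+=\cF+\RR\,\sigma^2/\sigma'
\]
has dimension eight, and its polynomials are still $\cP_1+\RR p$.

We now append layers, adding to the induction hypothesis that $\cE$ does not contain the function $s^2$. For $H=1$ this has just been shown. The spaces $\cE$ and $\cF^+$ are finite-dimensional and consist of algebraic functions. So the poles and branch points of all branches of their elements lie in finite sets $\Sigma,\Sigma'\subset\mathbb C$, respectively. The invertible real affine maps $T$ with $T(\Sigma)\cap\Sigma'=\emptyset$ are dense. One of them satisfies $p\circ T\notin\cE$. Otherwise $\cE$ would contain all translates of $p$, hence all derivatives of $p$, and hence $s^2$.

For this $T$, an element of $\cE\cap T^*\cF^+$ is an algebraic function with no pole or branch point in $\mathbb C$, that is, a polynomial. It lies in $\cP_1+\RR\,(p\circ T)$, and thus in $\cP_1$. It follows that
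\[
\dim(\cE+T^*\cF^+)=(5H+2)+8-2=5H+8.
\]
So $\cE+T^*\cF$ has dimension $5H+7$ and does not contain $T^*\sigma^*(s^2)$. These are the two parts of the induction hypothesis for $H+1$. \hfill$\square$

\end{document}
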